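# A Dichotomy for First-Order Bayesian Logic with Positive Local Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

First-order Bayesian logic has two aims: to place a probability distribution on the models of any consistent axiom system, and to answer arbitrary queries with an algorithm that converges to the correct probability. This paper determines when each aim can be achieved by a *positive* theory. Positive theories are Bayesian networks over countably infinite typed domains and discrete time, whose local distributions are effectively specified mixtures of finitely many strictly positive distributions. They may use random functions, equality, quantified dependencies and well-founded recursion. Every positive theory achieves exactly one of the two aims, and a linear-time test on its vocabulary tells which. If no function has a time argument, no predicate has more than one, and every function on a cycle of types is unary, then the probability of every sentence is computable to any precision. In every other case, finitely many first-order definitions turn the theory into a prior that gives positive probability to every consistent recursively enumerable axiom set in a given finite language. But true arithmetic then reduces to inference, and no algorithm converges on all queries. One random binary function suffices for the second behavior. This gives a finite, non-recursive replacement for Laskey's universal prior on finite languages, and refutes the convergence theorem stated for situation-specific Bayesian network construction.

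**Keywords:** Bayesian network, multi-entity Bayesian network, reference uncertainty, infinite domain, quantifier elimination, computability

## 1 Introduction

A general-purpose logic of uncertainty must handle individuals that have not been named, references whose targets are unknown, and processes that have no last time step. It therefore needs quantifiers, function symbols and recursion over infinite domains. Each of these has been added to Bayesian networks with some success. Less is known about what happens when they are combined.

Laskey (2006) combined all three in multi-entity Bayesian networks (MEBN), in which a joint distribution is assembled from parameterized fragments called MFrags. She made two central claims. The first, her Theorem 6, concerns representation: some MEBN theory gives positive probability to every satisfiable first-order sentence. Her construction uses infinitely many fragments, whose local distributions run a satisfiability checker. The second, her Theorem 9, concerns inference: constructing ever larger situation-specific Bayesian networks (SSBNs) yields probabilities that converge to the correct answer to any query.

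This paper shows that, for positive theories, each of these properties holds precisely when the other fails. A positive theory chooses its local distributions from mixtures of finitely many strictly positive ones. The choice may depend on arbitrary quantified statements about earlier random variables. For such a theory, neither the dependency graph nor the numerical probabilities affect which property holds. Only the types of the arguments and values of its symbols matter.

The vocabularies fall into two classes, called *tame* and *wild*. For a positive theory over a tame vocabulary, an algorithm answers every query with a guaranteed error bound. This holds even when random variables have infinitely many parents, references form cycles, and the query alternates quantifiers over all entities and all times. A positive theory over a wild vocabulary almost surely contains a definable copy of the natural numbers. It thereby represents a universal prior, and it defeats every inference algorithm. There is no intermediate case in which all queries can be approximated but error bounds are unavailable.

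Section 2 fixes the logical notation, and Section 3 defines positive theories. Section 4 states the dichotomy and its consequences for representation and inference. Section 5 compares the results with earlier work, and Section 6 discusses their scope. The appendix contains the proofs and the algorithm.

## 2 First-Order Logic with Types and Time

A *vocabulary* $V$ has finitely many *entity types*, one *time type*, and finitely many predicate and function symbols. Each symbol has a list of argument types, which may be empty. Each function symbol also has a value type. The domain $D_\sigma$ of each type $\sigma$ is a separate copy of $\mathbb N=\{0,1,\dots\}$. Its elements are called *identifiers*.

An *instance* is a symbol applied to identifiers of the appropriate types. Its *range* is $\{0,1\}$ for a predicate, and the domain of the value type for a function. A *world* assigns a value to every instance.

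*First-order formulas* are built as usual from the symbols of $V$, identifiers used as constants, equality, and the order $<$ on time. Entities carry no built-in order or arithmetic. A general *formula* may also contain atoms $t\in S$ and quantifiers over finite sets $S$ of times. The algorithm below accepts all formulas, while the hardness results use only first-order ones.

Four standard facts are used.

- **S1.** The $\omega$-regular languages are effectively closed under Boolean operations, and under images and inverse images by letter-to-letter maps. For each such language one can construct a deterministic Muller automaton. This is a finite automaton that accepts an infinite word when the set of states visited infinitely often belongs to a given list of *accepting* sets (Büchi and McNaughton; see Thomas, 1997).
- **S2.** For the language with one binary predicate, the satisfiable sentences are not recursively enumerable, and finite satisfiability is undecidable (see Börger et al., 1997).
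- **S3.** Every relation decidable with an oracle for the halting problem is definable in $(\mathbb N,+,\times)$. The set of true sentences of this structure is not definable in it (Post and Tarski).
- **S4.** With an oracle for the halting problem one can decide whether a given recursively enumerable set of sentences is consistent. If it is, one can uniformly compute with the same oracle a model whose domain is a subset of $\mathbb N$. This is the effective form of the completeness theorem (see Kleene, 1952).

## 3 Positive Theories

### 3.1 Local Distributions

***Definition 1:*** A *positive theory* over $V$ consists of the following.

*1a. Rows.* Each symbol $F$ has computable probability distributions $p_{F,1},\dots,p_{F,r}$ on its range. Each of these *rows* gives positive probability to every value.

*1b. Causal order.* There is a decidable, well-founded strict partial order $\prec$ on the instances.

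*1c. Contexts.* An algorithm lists, for each instance $X$, finitely many sentences $\theta_{X,1},\theta_{X,2},\dots$, each with a rational probability vector on $\{1,\dots,r\}$. In every world exactly one of these *contexts* is true. Worlds that agree on all $Y\prec X$ make the same context true. ■

The local distribution of $X$ is the mixture of rows specified by its true context. For a predicate, two rows suffice to obtain all rational probabilities in an interval $[\delta,1-\delta]$. Contexts can express any threshold condition on influence counts, such as "at least two belts of this machine were broken at the previous time." A typical causal order puts the instances without a time argument first, and orders the others by time and then by symbol.

Many deterministic nodes are also available. A node defined by a formula is an abbreviation, and can be used in contexts and queries. Quantifiers over finite sets of times let such definitions include finite-state recursion, such as the parity of the number of past failures. Attributes with finitely many values can be coded by predicates.

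### 3.2 The Joint Distribution

For each instance $X$ of each symbol $F$, draw $\xi_{X,i}$ from $p_{F,i}$ for $i\le r$. For each context $\theta_{X,j}$, draw an index $J_{X,j}$ from its probability vector. All these draws are independent, and together they are called the *noise*. Put

$$X=\xi_{X,J_{X,j}},\qquad\text{where }\theta_{X,j}\text{ is the true context.}$$

Recursion on $\prec$ defines a unique world, the *actual world*. Every quantifier ranges over a countable set, so sentences define Borel sets and each $X$ is measurable. Given its predecessors, $X$ has the required local distribution. The probability that a sentence $\varphi$ holds in the actual world is written $P(\varphi)$.

## 4 Representation Power and Inference

### 4.1 The Dichotomy

The *type graph* of $V$ has an arc from $\sigma$ to $\tau$, labeled $f$, whenever $f$ has an argument of type $\sigma$ and values of type $\tau$. A function is *cyclic* if one of its arcs lies on a directed cycle. Loops count as cycles.

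***Definition 2:*** A vocabulary is *tame* if:

*2a.* no function has a time argument;

*2b.* no predicate has more than one time argument; and

*2c.* every cyclic function has exactly one argument.

Otherwise it is *wild*. ■

Tameness can be tested in linear time by finding the strongly connected components of the type graph. Table 1 gives a tame vocabulary for equipment diagnosis. It becomes wild if one adds a function *Manager*$(r,t)$, giving the manager of a room at a time. It also becomes wild if one adds a unary function *Office* from employees to rooms, because *Technician* then lies on a cycle.

| Symbol | Arguments | Value |
|---|---|---|
| *MachineLocation* | machine | room |
| *Technician* | machine, room | employee |
| *Supervisor* | employee | employee |
| *InstallTime* | machine | time |
| *Overheated* | machine, time | truth-value |
| *OnDuty* | employee, time | truth-value |

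**Table 1: A Tame Vocabulary**

***Definition 3:*** Let $\mathcal L$ be a finite, one-sorted first-order language with equality. An *$\mathcal L$-view* $I$ is a finite list of first-order $V$-formulas that, in almost every world $w$, define a non-empty set of tuples, an equivalence relation on that set, and an $\mathcal L$-structure $I(w)$ on the equivalence classes. The view is *direct* if its domain is a set of identifiers and the equivalence relation is equality.

A theory is *universal* if, for every such $\mathcal L$, it has an $\mathcal L$-view in which every consistent recursively enumerable set of $\mathcal L$-sentences holds with positive probability. ■

A view amounts to finitely many deterministic, non-recursive fragments. By substitution, each $\mathcal L$-sentence $\psi$ translates into a $V$-sentence $\psi^I$ saying that $I(w)$ satisfies $\psi$.

***Theorem 1:*** Let $\mathcal T$ be a positive theory over $V$.

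*(a)* If $V$ is tame, there is an algorithm that, given a sentence $\varphi$ and a rational $\varepsilon>0$, computes $P(\varphi)$ to within $\varepsilon$. The theory is not universal. Indeed, no view for one binary predicate gives positive probability to every satisfiable sentence.

*(b)* If $V$ is wild, then $\mathcal T$ is universal. Moreover, there is a computable translation $\alpha\mapsto\alpha^*$ of sentences of arithmetic into first-order $V$-sentences such that $P(\alpha^*)=1$ if $\alpha$ is true and $P(\alpha^*)=0$ if $\alpha$ is false. The views and the translation depend only on $V$. ■

In case (a), a posterior $P(\varphi\mid\psi)$ is computable whenever $P(\psi)>0$, by division. The finding $\psi$ may itself contain quantifiers.

***Corollary 2:*** For a positive theory the following are equivalent:

1. Its vocabulary is tame.
2. The probabilities of all sentences are computable to any requested precision.
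3. Some algorithm produces, for each first-order sentence $\varphi$, rationals $q_1(\varphi),q_2(\varphi),\dots$ converging to $P(\varphi)$.
4. The theory is not universal.

***Proof:*** By Theorem 1 it suffices to rule out statement 3 for a wild vocabulary. If it held, then $\alpha$ would be true exactly when $\exists k\,\forall j\ge k\;q_j(\alpha^*)>1/2$. This would define arithmetical truth, contrary to S3. ■

### 4.2 A Finite Generative Theory for First-Order Logic

The views of Theorem 1(b) may represent one individual by many tuples. The next result obtains models whose individuals are unique identifiers, as in MEBN.

***Theorem 3:*** The views witnessing universality can be taken to be direct in each of the following cases.

*(a)* The theory is positive and its vocabulary violates 2a or 2b.

*(b)* There is one entity type and one symbol, a binary function on that type, whose values are independent with distribution

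$$p(j)=\tfrac16\,8^{-k}\qquad\text{for }4^k\le j+1<4^{k+1},\quad k=0,1,\dots\qquad ■$$

Thus, for a finite language, one random root node and finitely many definitions give a prior that is positive on every satisfiable sentence. No recursion, order or satisfiability checker is needed in the local distributions.

The same prior handles infinite axiom sets. Let $\Sigma$ be consistent and recursively enumerable, and condition on its axioms one at a time, in any order. The conditioning events decrease to an event of positive probability. Hence the posteriors converge in total variation to a distribution on models of $\Sigma$, and the limit does not depend on the order.

### 4.3 Inference

The theory in Theorem 3(b) is a MEBN theory with one root node and exactly computable rational probabilities. With no findings, SSBN construction on this theory is an algorithm producing rational approximations. By Corollary 2, it cannot converge to the correct value on every query. Theorem 9 of Laskey (2006) is therefore false as stated, and no change of algorithm can restore it.

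The gap is in her Lemma 8, which allows instances to be added in any order. Let the $R(x,y)$ be independent fair coins, so that $\forall x\exists y\,R(x,y)$ has probability one. The finite networks with $x<4^n$ and $y<n$ exhaust the instances, yet they give this sentence probability $(1-2^{-n})^{4^n}$, which tends to zero.

For tame vocabularies, the remedy is to eliminate entity quantifiers before instantiating anything. Call a predicate *dynamic* if it has a time argument, which is written last, and *static* otherwise.

***Definition 4:*** Let $V$ be tame, and let $u,v,\bar u$ stand for entity terms. A *track expression* denotes an infinite binary sequence and is of one of three kinds.

*4a. Constant.* A static atom $R(\bar u)$ or an equality $u=v$ denotes its truth-value repeated forever.

*4b. Finite.* A time variable, a finite-set variable, or a time-valued term $f(\bar u)$ denotes the indicator sequence of the corresponding singleton or finite set.

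*4c. Free.* For dynamic $R$, the expression $R(\bar u,\cdot)$ denotes the *trace* $R(\bar u,0),R(\bar u,1),\dots$.

A *regular condition* consists of $m\ge0$ track expressions and an $\omega$-regular language over $\{0,1\}^m$. It holds when the word formed by the $m$ sequences belongs to the language. ■

***Theorem 4:*** For each positive theory over a tame vocabulary and each rational $\varepsilon>0$, there is a computable translation of formulas into regular conditions with the following property. With probability at least $1-\varepsilon$, every formula is equivalent to its translation under every assignment to its free variables. If the type graph is acyclic, the probability is one and the translation depends only on the vocabulary. ■

The inference algorithm applies this translation to the query and then, recursively, to the contexts of the instances it needs. With probability one it visits only finitely many instances.

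***Corollary 5:*** Let $V$ be tame with an acyclic type graph. All positive theories over $V$ have the same sentences of probability zero, and this set of sentences is decidable. If every symbol also has an entity argument, then each sentence without entity identifiers has probability zero or one. ■

With cycles, approximation cannot in general be replaced by exact answers.

***Proposition 6:*** Let $V$ consist of one unary function and one binary predicate on a single entity type. This vocabulary is tame, but for every positive theory over it, the question whether $P(\varphi)=0$ is undecidable. ■

## 5 Probabilistic Logics and Random Structures

The closest earlier result on inference is due to Jaeger (1998), who treated non-recursive relational Bayesian networks on a countably infinite domain. Cozman and Mauá (2019) and Koponen (2020) proved limit laws for relational networks on growing finite domains. Tousinejad and Koponen (2026) review later work of this kind. The case distinctions in Definition 1 follow Koponen's lifted Bayesian networks. Jaeger and Koponen allow forms of aggregation not considered here, but their results do not cover random functions or recursion through infinite time.

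Relational dynamic Bayesian networks (Sanghai et al., 2005) add time. Recursive probability models (Pfeffer and Koller, 2000) and BLOG (Milch et al., 2005) support inference in infinite models by instantiating finite parts on demand, an idea that the present algorithm borrows. What Theorem 4 adds is that, for tame positive theories, finite parts suffice up to any prescribed error even when quantifiers range over infinitely many entities and times.

The contrast between unary and binary functions has a precedent in uniformly random finite structures. Lynch (1985) proved a convergence law for unary functions. Compton, Henson and Shelah (1987) proved non-convergence and undecidability for a binary function, and for a binary relation on an ordered set. The strategy of coding arithmetic on small definable sets comes from that literature. Theorem 1 differs in treating distributions on infinite worlds, in allowing dependent variables, and in classifying all typed vocabularies.

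Several other ingredients are adapted from earlier work. Property (E) in the appendix is a version of the extension axioms of Gaifman (1964) and Fagin (1976). Lemma 8 is a known property of automata on words that contain every finite pattern (Staiger, 1998), and its probabilistic counterpart underlies Markov chain verification (Courcoubetis and Yannakakis, 1995). Acyclic type graphs appear in decidable fragments of many-sorted logic (Abadi et al., 2010).

Priors that are positive on all satisfiable sentences were studied by Demski (2012) and Hutter et al. (2013). Mercier et al. (2026) build arithmetically definable priors by mixing definable complete theories, which is close to the last step of Appendix A.4. It is a familiar consequence of S2 that a prior positive on all satisfiable sentences cannot be computable. Demski's prior shows that it can be computable in the limit, so Corollary 2 does not follow from that observation. Finally, Abadi and Halpern (1994) proved that validity in first-order probability logics is highly undecidable. Their problem ranges over all distributions, whereas Theorem 1(b) holds for each fixed wild positive theory.

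## 6 Summary and Discussion

For positive theories, universal representation and convergent inference divide the vocabularies between them. A modeler can tell from the type declarations alone whether every query can be answered with an error bound. The test is relevant to combining ontologies, since the union of two tame vocabularies can be wild, as the function *Office* shows.

Positivity cannot simply be dropped from either half of the theorem. If rows could contain zeros, two ternary predicates on entities could be set equal to addition and multiplication, while a binary function could be made constant. In particular, the theorem does not cover references sampled from a restricted, definable set of targets. It also does not cover local distributions that depend on limiting averages.

No efficiency is claimed for the algorithm, since repeated operations on automata are expensive. On the wild side, the obstruction concerns the full query language, and restricted classes of queries may still be approximable. Finding useful classes of this kind is a natural next problem.

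## Appendix A: Proofs and Algorithms

A *selection* is any world in which each instance $X$ takes one of the values $\xi_{X,1},\dots,\xi_{X,r}$. The actual world is a selection. The noise *forces* $X=c$ if all $r$ draws equal $c$. This has a positive probability that depends only on the symbol and on $c$, and forcing events for different instances are independent. The proofs establish properties of all selections at once, which is why the dependency structure plays no role.

In A.1–A.3 the vocabulary is tame.

### A.1. Generic Worlds

Let $N:\mathbb N\to\mathbb N$ be non-decreasing. A world is *$N$-generic* if it has the following three properties.

**(E)** Let $A$ be a finite set of entities, $y$ a variable of entity type $\sigma$, and $n\in\mathbb N$. Consider the expressions $F(\bar z)$, for $F$ without a time argument, and $R(\bar z,t)$, for dynamic $R$ and $t<n$, in which $\bar z$ is drawn from $A\cup\{y\}$ and contains $y$. For any prescription of values to these expressions, some $b\in D_\sigma\setminus A$ realizes all of them when substituted for $y$.

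**(G)** For any $m$ distinct pairs $(R,\bar a)$, with $R$ dynamic and $\bar a$ a tuple of entities, every finite word over $\{0,1\}^m$ occurs infinitely often in the joint sequence of the traces $R(\bar a,\cdot)$.

**(C)** If $a_1,\dots,a_l$ are distinct entities and $g_1,\dots,g_l$ are unary functions with $g_i(a_i)=a_{i+1}$ and $a_{l+1}=a_1$, then each identifier $a_i$ is less than $N(l)$.

***Lemma 7:*** Almost surely, every selection satisfies (E) and (G). Given $\varepsilon>0$, one can find a computable $N$ such that, with probability at least $1-\varepsilon$, every selection is $N$-generic. If the type graph is acyclic, $N=0$ works with probability one.

***Proof:*** Fix one requirement in (E). Different $b\notin A$ give disjoint finite sets of instances. The events that the noise forces the prescribed values for $b$ are therefore independent, and they have the same positive probability. Almost surely one of them occurs. For (G), the same argument on disjoint blocks of times shows that a given word is forced infinitely often. There are countably many requirements in all.

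For (C), let $K$ be the total number of rows of entity-valued unary functions. Let $T(n)$ be the largest mass that any of these rows gives to identifiers $\ge n$. A violation of length $l$ can be rotated so that $a_1\ge N(l)$. There are at most $K^l$ choices for the functions $g_i$ and for the rows $p_i$ whose draws supply their values.

Fix one such choice and the entities $a_i$. The instances $g_i(a_i)$ are distinct, so the draws take the required values with probability $\prod_i p_i(a_{i+1})$. Summing over $a_1\ge N(l)$ and over all $a_2,\dots,a_l$ gives at most $T(N(l))$. Since $T$ is computable and tends to zero, one can compute a non-decreasing $N$ with $K^lT(N(l))<\varepsilon2^{-l}$. Now sum over $l\ge1$. For an acyclic type graph, (C) is vacuous. ■

### A.2. Proof of the Elimination Theorem

Let $\Gamma$ be a non-empty subset of the alphabet of a deterministic automaton. A *$\Gamma$-trap* is a minimal non-empty set of states closed under the letters of $\Gamma$.

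***Lemma 8:*** Suppose an infinite word has a tail over $\Gamma$ in which every finite word over $\Gamma$ occurs infinitely often. Then the set $B$ of states visited infinitely often is a $\Gamma$-trap. If the run is in a $\Gamma$-trap at a time after which all letters belong to $\Gamma$, that trap is $B$.

***Proof:*** Any state of $B$ can be reached from any other by a word over $\Gamma$. Suppose that some $c\in\Gamma$ leads from $q\in B$ out of $B$. Build a word $\lambda$, initially empty, by treating the states of $B$ in turn. If the run on $\lambda$ from the state being treated has stayed in $B$, extend $\lambda$ to lead that run to $q$, and append $c$. The final word takes the automaton out of $B$ at some point, from every starting state in $B$. It occurs arbitrarily late, whereas the run eventually stays in $B$. This is a contradiction.

Hence $B$ is closed, and it is minimal because it is strongly connected. A trap as in the last statement contains $B$, and so equals $B$. ■

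***Lemma 9:*** Given a computable non-decreasing $N$ and a formula, one can compute a regular condition equivalent to the formula in every $N$-generic world. It has no new free variables and, if $N=0$, no new entity identifiers.

***Proof:*** Proceed by induction on the formula. Atomic formulas are regular conditions, and S1 handles the connectives. By 2a, a time variable or set variable occurs in no track expression other than itself. To quantify it existentially, require its track to have exactly one 1, or finitely many 1s, and project the track away.

It remains to treat $\exists y\,\Psi$, where $y$ is an entity variable and $\Psi$ is regular. Let $\Theta$ consist of $y$, the entity terms in $\Psi$, and their subterms. Put $k=|\Theta|$, and let $\bar x$ be the other entity variables in $\Theta$. A *name* is an entity term of depth at most $k$ built from $\bar x$, the identifiers in $\Theta$, and the entity identifiers less than $N(k)$. There are finitely many names.

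*Step 1: Diagrams.* A *diagram* $\Delta$ consists of an equivalence relation on $\Theta$, a division of its classes into *old* and *new*, and a name of the right type for each old class. The relation must respect types. It must also relate $f(\bar u)$ to $f(\bar v)$ whenever both are in $\Theta$ and corresponding arguments are related. Each term $f(u_1,\dots,u_m)\in\Theta$ yields an *equation*

$$f([u_1],\dots,[u_m])=[f(u_1,\dots,u_m)]$$

between classes. Three further conditions are imposed.

- **D1.** The classes of $\bar x$ and of identifiers are old.
- **D2.** If all arguments of an equation are old, so is its value.
- **D3.** The equations for unary functions form no cycle among new classes.

There are finitely many diagrams, and they can be listed.

Fix an $N$-generic world and values for the free variables of $\exists y\,\Psi$. A *realization* of $\Delta$ is an injective, type-preserving map $h$ from classes to entities that satisfies all the equations, sends each old class to the value of its name, and sends the class of each $x_i$ or identifier to its value. By induction on terms, if $y$ has value $h([y])$, then each $u\in\Theta$ has value $h([u])$.

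Every entity $b$ of the type of $y$ equals $h([y])$ for some realization of some diagram. To see this, set $y=b$ and relate terms that have equal values. Declare old the classes in D1 and those whose value is less than $N(k)$. These have names of depth zero. Close under D2 one class at a time, naming each added class by applying the function to the names of its arguments. There are at most $k$ steps, so the depth bound is respected. If D3 failed, there would be a simple cycle of new classes of length $l\le k$. By (C), its values would be less than $N(l)\le N(k)$, so its classes would be old.

Let $\Omega_\Delta$ say that distinct old classes have names with distinct values, that each $x_i$ or identifier in $\Theta$ equals the name of its class, and that the names satisfy the equations with only old arguments. This is a regular condition without $y$. It holds whenever $\Delta$ has a realization.

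*Step 2: Prescribing the new tracks.* In the track expressions of $\Psi$, replace each entity term by its class. Identify expressions that become identical, and replace equalities by the truth-values that $\Delta$ gives them. Call the remaining expressions *reduced*. By S1, $\Psi$ becomes an $\omega$-regular language $W_\Delta$ on their tracks. A reduced expression is *new* if it has a new argument, and *old* otherwise. Substituting names makes the old expressions into track expressions without $y$.

A *prescription of length $n$* assigns a truth-value to each new constant expression, a time less than $n$ to each new finite expression, and the first $n$ bits to each new free expression. The claim of this step is that, if $\Omega_\Delta$ holds, every prescription is met by some realization.

For each equation with a new value, draw an arrow from each of its new arguments to that value. A cycle of arrows would give a closed walk in the type graph. All functions on it would be cyclic, and hence unary by 2c. This contradicts D3. The new classes can therefore be ordered so that the value of each equation, if new, precedes all its new arguments.

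Define $h$ on the old classes by their names, and on the new classes in this order. When class $c$ is reached, consider the equations and new expressions whose last new argument is $c$. Their other arguments have already been assigned entities, and so have the values of these equations. Equations with the same left side coincide, and $h$ is injective so far. Hence these requirements concern distinct expressions of the kind in (E), with $A$ the set of entities assigned so far. Property (E) supplies a value $h(c)\notin A$ that meets all of them.

Every requirement with a new argument is handled in this way. The other requirements hold by $\Omega_\Delta$. This proves the claim.

*Step 3: Removing the new tracks.* Take a deterministic Muller automaton for $W_\Delta$. For a vector $\kappa$ of values on the constant tracks, let $\Gamma_\kappa$ consist of the letters that agree with $\kappa$, are zero on the finite tracks, and are arbitrary on the free tracks. Let $\Psi_\Delta$ be the following condition on the old tracks:

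> For some $n\ge1$, the old finite tracks vanish from position $n$ onward, and there is a prescription of length $n$ such that the resulting first $n$ letters lead into an accepting $\Gamma_\kappa$-trap, where $\kappa$ consists of the old and the prescribed constant values.

This condition is $\omega$-regular, since a non-deterministic automaton can guess $n$ and the prescription as it reads.

Under any realization, distinct reduced free expressions refer to distinct pairs $(R,\bar a)$, because $h$ is injective. By (G), Lemma 8 applies to the resulting word. If the realization satisfies $\Psi$, the run eventually stays in an accepting trap, and every sufficiently long prefix witnesses $\Psi_\Delta$. Conversely, suppose that $\Omega_\Delta$ and $\Psi_\Delta$ hold. Step 2 gives a realization that meets the witnessing prescription, and Lemma 8 shows that its word is accepted. Together with Step 1, this proves

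$$\exists y\,\Psi\iff\bigvee_\Delta\,(\Omega_\Delta\wedge\Psi_\Delta).$$

The right side is a regular condition, constructed without reference to the world. ■

Theorem 4 follows from Lemmas 7 and 9.

### A.3. Inference Algorithm

Fix $\varepsilon$, and take $N$ from Lemma 7. The algorithm draws noise only when it is needed and stores every draw. It uses two procedures.

**Test($\psi$).** The input is a sentence. The procedure may request values of instances.

1. Translate $\psi$ by Lemma 9, and construct a deterministic Muller automaton for the result.
2. Evaluate the entity terms, constant expressions and time-valued terms of the translation. They contain no variables, so this takes finitely many requests.
3. Let $\Gamma$ consist of the letters that have the values just found on the constant tracks, zeros on the finite tracks, and equal bits on any free tracks that refer to the same pair $(R,\bar a)$.
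4. Run the automaton, requesting trace bits as needed, until all the time values have been passed and the state lies in a $\Gamma$-trap. Accept if this trap is accepting, and reject otherwise.

**Value($X$).** The input is an instance.

1. Run Test on each context $\theta_{X,j}$. Answer a request for $Y$ with Value($Y$) if $Y\prec X$, and with $\xi_{Y,1}$ otherwise.
2. Let $j$ index the first context accepted, or put $j=1$ if none is accepted. Return $\xi_{X,J_{X,j}}$.

To evaluate a query $\varphi$, run Test($\varphi$) and answer its requests with Value.

***Proof of Theorem 1(a):*** By Lemma 8, Test halts whenever its answers come from a world satisfying (G). By Lemma 9, it returns the truth-value of its input if that world is $N$-generic.

Suppose that every selection satisfies (G), and argue by induction on $\prec$. If Value($Y$) halts for all $Y\prec X$, then the answers supplied inside Value($X$) come from a single selection $w_X$. Each call to Test therefore makes finitely many requests, and Value($X$) halts. The values returned form a selection, so the evaluation of $\varphi$ also halts. Thus the algorithm halts almost surely.

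Now suppose that every selection is $N$-generic. Assume inductively that Value returns the actual value of each $Y\prec X$. Then $w_X$ agrees with the actual world below $X$, so by 1c the two worlds make the same context true. Test finds this context, because $w_X$ is $N$-generic. Hence Value($X$) is correct, and so is the evaluation of $\varphi$. The acceptance probability of the algorithm is therefore within $\varepsilon$ of $P(\varphi)$.

This acceptance probability is computable. Enumerate the finite sequences of draws on which the algorithm halts. They describe disjoint events with computable probabilities that sum to one. Continue until their total is certified to exceed $1-\varepsilon$, and compute the total of the accepting ones to within $\varepsilon$. The result is within $3\varepsilon$ of $P(\varphi)$, and $\varepsilon$ was arbitrary.

It follows that, for any view $I$, the sentences $\psi$ with $P(\psi^I)>0$ are recursively enumerable. They are all satisfiable. By S2, for one binary predicate they cannot include every satisfiable sentence. ■

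***Proof of Corollary 5:*** Take $N=0$, so that Test depends only on $V$ and is almost surely correct in the actual world. Any assignment to finitely many instances is forced with positive probability. Hence $P(\varphi)>0$ exactly when some finite assignment makes Test($\varphi$) accept. This condition does not involve the theory.

To decide it, observe that entity values matter only through the equalities among the subterms of the translation. If there are $k$ subterms, it suffices to try the identifiers that occur in them and $k$ further identifiers of each type. There are also finitely many choices for the static atoms. For each choice, the existence of suitable time values and trace prefixes is a reachability question in a finite automaton.

Under the additional hypotheses, the translation has no free variables, entity identifiers or symbols without entity arguments. It therefore has no track expressions, and its truth-value is constant. ■

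***Proof of Proposition 6:*** Write $g$ for the function, $p_1,\dots,p_r$ for its rows, and $R$ for the predicate. Since $\sum_x\sum_i p_i(x)=r$, the Borel–Cantelli lemma shows that $g$ almost surely has finitely many fixed points.

Let $B$ be a finite set. With positive probability the noise forces $g(x)=x$ on $B$, forces any given relation $R$ on $B$, and has no draw for $g(x)$ equal to $x$ outside $B$. The last requirement has probability $\prod_{x\notin B}\prod_i(1-p_i(x))>0$. Thus the sentence "the fixed points of $g$ form a non-empty model of $\psi$" has positive probability exactly when $\psi$ has a finite model. Now apply S2. ■

### A.4. Proof of Universality

***Lemma 10:*** For each wild $V$ there are a type $\sigma$ and first-order formulas $\rho(x,y;\bar z)$ and $\eta(x)$ such that, under every positive theory over $V$:

1. Almost surely, the relations defined by $\rho$ as $\bar z$ varies are exactly the finite binary relations on $D_\sigma$.
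2. Almost surely, $\eta$ defines a finite subset of $D_\sigma$. Its size takes each value $n\ge1$ with positive probability.

***Proof:*** Arguments that are not displayed below are fixed at the identifier 0.

*Case 1: Condition 2a fails.* There is a function $g$ from times to some $D_\sigma$. Put

$$\rho(x,y;c,a,b):\quad\exists t\,\big(a\le t<b\wedge g(t)=c\wedge g(t+1)=x\wedge g(t+2)=y\big),$$

where the successor is defined from $<$. This relation is always finite. Given pairs $(x_1,y_1),\dots,(x_m,y_m)$, choose $c$ different from all their entries. Almost surely the noise forces the values $c,x_1,y_1,\dots,c,x_m,y_m$ on some block $[a,b)$. Then $\rho$ defines exactly the given pairs.

Let $\eta$ define the set of values of $g$ up to and including the first occurrence of 0. This set is almost surely finite. It has size $n$ when the initial values $1,\dots,n-1,0$ are forced.

*Case 2: Condition 2b fails.* There is a predicate $R(x,t)$ on pairs of times. Let $\sigma$ be time, and put

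$$\rho(x,y;d,a,b):\quad x<d\wedge y<d\wedge\exists t\,\big(a\le t<b\wedge R(x,t)\wedge R(y,t+1)\big).$$

This relation is always finite. Given finitely many pairs, choose $d$ larger than all their entries. Almost surely, on some block $[a,b)$ the sets $\{x<d:R(x,t)\}$ are forced to be

$$\{x_1\},\{y_1\},\emptyset,\ \dots,\ \{x_m\},\{y_m\},\emptyset.$$

Then $\rho$ defines exactly the given pairs.

Let $\eta(x)$ say that $R(s,0)$ holds for all $s<x$. This set is almost surely finite. It has size $n$ when $R(s,0)$ is forced to fail first at $s=n-1$.

*Case 3: Condition 2c fails.* There is a function $f(x,b)$, with $x$ of type $\sigma$ and values of type $\tau$, and a path from $\tau$ to $\sigma$ in the type graph. Take a shortest such path, with labels $g_1,\dots,g_l$, where $l=0$ if $\tau=\sigma$. No $g_i$ has value type $\tau$, so none of them is $f$. Regard each $g_i$ as a function of the argument used by the path, and put

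$$h(x,b)=g_l(\cdots g_1(f(x,b))\cdots).$$

For $z\in D_\tau$, let $G(z)$ be the set of endpoints of chains $z=z_0,z_1,\dots,z_l$ in which $z_i$ is one of the draws for $g_i(z_{i-1})$. Then $|G(z)|\le r^l$, and $h(x,b)\in G(f(x,b))$ in every selection. Almost surely, each possible value of each $g_i$ is forced at some argument. Working backward along the path gives, for every $x\in D_\sigma$, an element $e_x$ with $G(e_x)=\{x\}$.

Condition on the noise of the $g_i$, which is independent of the noise of $f$. Call $x$ a *candidate for $b$* if $x\in G(\xi_{f(x,b),i})$ for some $i$. These events are independent for distinct pairs $(x,b)$, and their probabilities $q_x$ do not depend on $b$. Moreover,

$$\sum_x q_x\le\sum_{i\le r}\sum_z p_{f,i}(z)\,|G(z)|\le r^{l+1}.$$

Each $q_x$ is less than one, because $f(x,b)$ can be forced to equal $e_{x'}$ with $x'\ne x$. Every member of

$$\operatorname{Fix}(b)=\{x:h(x,b)=x\}$$

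is a candidate for $b$. By the Borel–Cantelli lemma, almost surely all the sets $\operatorname{Fix}(b)$ are finite.

Let $B\subset D_\sigma$ be finite. Consider the event that $f(x,b)=e_x$ is forced for every $x\in B$ and that no $x\notin B$ is a candidate for $b$. It implies $\operatorname{Fix}(b)=B$. Its probability is positive, because $\prod_{x\notin B}(1-q_x)>0$. These events are independent and equally likely as $b$ varies, so almost surely one occurs. In the same way, every map $\mu:B\to D_\sigma$ almost surely agrees on $B$ with some $h(\cdot,b)$, by forcing $f(x,b)=e_{\mu(x)}$. There are countably many choices of $B$ and $\mu$.

A finite relation can be indexed by a finite set $B$ and described by two coordinate maps on $B$. Hence

$$\rho(x,y;b_0,b_1,b_2):\quad\exists z\,\big(h(z,b_0)=z\wedge h(z,b_1)=x\wedge h(z,b_2)=y\big)$$

almost surely defines exactly the finite binary relations. Let $\eta(x)$ be $h(x,0)=x$. It has just been shown that $\operatorname{Fix}(0)$ is almost surely finite and equals any given finite set with positive probability. ■

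***Proof of Theorem 1(b):*** Work in a world $w$ in which the almost sure statements of Lemma 10 hold. Quantifying over $\bar z$ then amounts to quantifying over finite binary relations on $D_\sigma$. Let $\bar z$ represent the finite set $\{x:\rho(x,x;\bar z)\}$, and also the number that is the size of this set. Every natural number is represented.

For finite sets $A,B,C$, the following conditions are first-order.

- $|A|=|B|$: some finite relation is a bijection from $A$ to $B$.
- $|C|=|A|+|B|$: the set $C$ is a disjoint union of sets of sizes $|A|$ and $|B|$.
- $|C|=|A|\cdot|B|$: there is a function from $C$ to $A$ whose fiber over each element of $A$ has size $|B|$.

These formulas define a copy of $(\mathbb N,+,\times)$. Substituting them into $\alpha$ gives $\alpha^*$.

Now fix $\mathcal L$. Let $\Sigma_1,\Sigma_2,\dots$ be an effective list of all recursively enumerable sets of $\mathcal L$-sentences, and put $\Sigma_0=\emptyset$. Let $M_n$ be the model of $\Sigma_n$ given by S4, or a fixed one-element structure if $\Sigma_n$ is inconsistent. The domain, relations and function graphs of $M_n$ are decidable from the halting problem, uniformly in $n$. By S3, they are defined by finitely many formulas of arithmetic with $n$ as a free variable.

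Translate these formulas into $V$, and substitute for $n$ the size $n(w)$ of the set defined by $\eta$. This gives a view $I$ with $I(w)\cong M_{n(w)}$ almost surely. If $n\ge1$ and $\Sigma_n$ is consistent, then

$$P\big(I(w)\models\Sigma_n\big)\ge P\big(n(w)=n\big)>0.$$

Hence the theory is universal. None of the formulas depends on its rows, order or contexts. ■

***Proof of Theorem 3:*** Suppose that an infinite set of identifiers of type $\sigma$ has a definable ordering of type $\omega$. Each number $m$ can then be represented by the identifier with exactly $m$ predecessors, and the view just constructed becomes direct.

For (a), in Case 1 the function $g$ is almost surely onto $D_\sigma$, which can be ordered by first occurrence. In Case 2, use the order on time.

For (b), Case 3 applies with $h=f$. Since $p(j)\ge(j+1)^{-3/2}/6$, the probability that $j\ge2$ is not a value of $f$ on $\{1,\dots,j-1\}^2$ is at most

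$$\exp\!\big(-(j-1)^2(j+1)^{-3/2}/6\big).$$

These bounds are summable. Choose $K\ge1$ so that their sum over $j>K$ is less than one. The event $H$ that every $j>K$ is such a value then has positive probability. It involves only instances $f(x,b)$ with $b\ge1$, so it is independent of $n(w)=|\operatorname{Fix}(0)|$.

Form a sequence of identifiers beginning with $1,\dots,K$. To extend it, run through the pairs $(a,a')$ of existing terms, in lexicographic order of their positions. Append the first value $f(a,a')$ that is neither 0 nor an existing term. On $H$ this process never stops. If it did, its finite set of terms would contain every $j\ge1$, by induction on $j$.

The initial segments of the sequence that extend $1,\dots,K$ are exactly the finite linear orders that begin with these identifiers and obey this first-order rule. Using $\rho$, one can therefore define the sequence and its ordering, and can say that it has no last term. Use the resulting direct view when there is no last term, and a one-element structure on the identifier 0 otherwise. Each consistent $\Sigma_n$ with $n\ge1$ then holds with probability at least $P(H)\,P(n(w)=n)>0$. ■
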